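\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A sharp threshold for polynomial convergence]{A sharp amplification threshold for polynomial convergence of real linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a real Banach space and let $\gamma(X)$ be the infimum of the constants with which the Euclidean plane factors through $X$. We prove that if an operator $T$ on $X$ satisfies $\limsup\|T^n\|<\gamma(X)$ and has no spectrum on the unit circle apart from $1$, then $\|T^n(I-T)\|$ decays at least polynomially. For a bounded generator $A$ the condition $\limsup\|e^{tA}\|<\gamma(X)$ by itself gives polynomial decay of $\|Ae^{tA}\|$, while every bound above $\gamma(X)$ allows non-constant periodic solutions. No resolvent estimate is assumed. On $\ell^p$ the threshold is explicit, equal to $4/\pi$ for $p=1,\infty$, and in discrete time the decay at the threshold can be arbitrarily slow. For $L^p$-spaces with $p\ne2$ we find the limit of the best discrete-time decay exponent as the bound decreases to one. For rendezvous systems on $\ell^\infty$, which leave constant sequences fixed, the sharp threshold is $1/3+2\sqrt3/\pi$.
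\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose that agents labelled by the integers move along a line, their positions $x_k(n)\in\RR$ being updated by
\begin{equation}\label{eq:agents}
x_k(n+1)=\sum_{j\in\ZZ}t_{kj}x_j(n),\quad k\in\ZZ,\;n\ge0,
\end{equation}
where the weights are real, $\sum_jt_{kj}=1$ for all $k$, and $\sup_k\sum_j|t_{kj}|<\infty$. The weights may vary from agent to agent, and they may be negative. Negative weights permit \emph{overshoot}: agents which start in the interval $[0,1]$ may later be found outside it. We ask (i) whether a bound on the overshoot excludes slow undamped oscillations, (ii) whether it forces a rate of convergence, and (iii) how large such a bound may be.

These questions make sense for any recurrence $x(n+1)=Tx(n)$, with the overshoot replaced by the \emph{amplification} $\limsup_{n\to\infty}\|T^n\|$. If $T$ is power-bounded and has no unimodular spectrum other than $1$, then $\|T^n(I-T)\|\to0$ by the Katznelson--Tzafriri theorem \cite{KT86}, but the decay can be arbitrarily slow \cite{AR89}. Rates are normally obtained from estimates for the resolvent \cite{NS20,Sei16} or from a representation of $T$ as a convex combination \cite{BaS17,Dun08,FW73}; see the survey \cite{BS22}. Paunonen and Seifert \cite{PS17,PS18} carried this out for spatially invariant chains of agents admitting a characteristic function, and in \cite{PS18} they obtained the optimal rate $n^{-1/2}$ for a class which contains both contractions and operators that are merely power-bounded. For a general system such as \eqref{eq:agents} there is no characteristic function and no formula for the resolvent.

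We show that for real systems a sufficiently small amplification can replace this structure, and we determine exactly how small it has to be. The threshold is a geometric constant $\gamma(X)$ of the state space $X$, defined in \eqref{eq:gamma}. If the amplification is at most $\gamma(X)-\eps$, where $0<\eps\le1$, and if the unimodular spectrum is contained in $\{1\}$, then
$$\|T^n(I-T)\|=O(n^{-\beta}),\qquad\beta=\frac1{8\log(6/\eps)}.$$
In continuous time, with a bounded generator, no spectral assumption is needed at all. The reason is that below the threshold an oscillation can be long-lived only if one of its first few harmonics is comparably long-lived. Passing repeatedly from a frequency to one of its harmonics then yields a polynomial resolvent bound. The exponent above is not claimed to be optimal, and for the chains of \cite{PS18} the rates given there are sharper. Real scalars are essential, as multiplication by $e^{i\theta}$ shows, and for Hilbert spaces $\gamma(X)=1$, so that nothing is gained in that case.

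The closest earlier work concerns the spectra of real contractions. Lyubich \cite{Lyu70}, following Krasnosel'ski\u{\i}, identified contractively complemented Euclidean planes as the source of irrational rotations in finite dimensions. Gl\"uck \cite{Glu16} developed this idea in infinite dimensions and proved, for instance, that an eventually norm continuous contraction semigroup on a real $L^p$-space converges strongly when $1<p<\infty$ and $p\ne2$. Our condition $\gamma(X)>1$ is a uniform version of his notion of a projectively non-Hilbert space. These results are qualitative and require the norm bound $1$, at least asymptotically. What we add is the rate of convergence and the sharp range of admissible bounds. The passage to harmonics is modelled on the cyclicity arguments of Perron--Frobenius theory \cite[Chapter~V]{Sch74}.

The general result is Theorem~\ref{thm:disc}, which we prove in Section~\ref{sec:disc}. Section~\ref{sec:Lp} treats $L^p$-spaces with $p\ne2$. There the threshold is explicit, and the best exponent tends to $1/(1+\min\{p,p'\})$ as the amplification decreases to $1$. Continuous time is the subject of Section~\ref{sec:cont}. In Section~\ref{sec:ex} we return to \eqref{eq:agents} and answer the three questions: the critical overshoot is $\sqrt3/\pi-1/3$, or about $21.8$ per cent of the initial spread.

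Unless stated otherwise, $X$ is a real Banach space of dimension at least two, $X'$ is its dual and $\B(X)$ is the algebra of bounded operators on $X$. The complexification $X_\CC$ carries the norm $\|f\|=\max_\varphi\|\re(e^{i\varphi}f)\|$, for which real operators and real functionals keep their norms. The spectrum $\sigma(T)$, the resolvent set $\rho(T)$ and the resolvent $R(\lambda,T)=(\lambda-T)^{-1}$ refer to $X_\CC$. We write $\T$ for the unit circle and $p'$ for the H\"older conjugate of $p$, and logarithms are natural.

\section{The discrete-time system}\label{sec:disc}

Given $T\in\B(X)$ and $x_0\in X$, we consider the solution $x(n)=T^nx_0$ of
\begin{equation}\label{eq:CP}
x(n+1)=Tx(n),\quad n\ge0,\qquad x(0)=x_0.
\end{equation}
Identifying the Euclidean plane with $\CC$, we define
\begin{equation}\label{eq:gamma}
\gamma(X)=\inf\big\{\|U\|\|V\|:VU=I\big\},
\end{equation}
where the infimum is over bounded real-linear maps $U\colon\CC\to X$ and $V\colon X\to\CC$. Clearly $\gamma(X)\ge1$. An Auerbach basis of a two-dimensional subspace, together with the Hahn--Banach theorem, shows that $\gamma(X)\le2$.

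Our first lemma contains the geometric part of the argument. So that it applies in continuous time as well, we let $\EE$ denote the mean over a parameter $t$ which ranges over either a finite set or a compact interval. In the second case the families below are assumed to be strongly continuous.

\begin{lem}\label{lem:geom}
Let $K\ge5$ be odd and let $\eta=(2K)^{-2}$. Suppose that $S_t\in\B(X)$ and $\zeta_t\in\T$ satisfy $\|S_t\|\le M$ for all $t$, where $M=\gamma(X)-4/K$, and that
\begin{enumerate}
\item[\textup{(i)}] $|\EE\,\zeta_t^k|\le\eta$ for all even $k$ with $2\le k<K$,
\item[\textup{(ii)}] $\|\EE\,\zeta_t^{-k}S_t\|\le\eta$ for all odd $k$ with $3\le k\le K$.
\end{enumerate}
Then no unit vector $f\in X_\CC$ satisfies $\|S_tf-\zeta_tf\|\le\eta$ for all $t$.
\end{lem}

\begin{proof}
Suppose that $f$ is such a vector. After multiplying $f$ by a unimodular number we may assume that $\|\re f\|=1$. Choose $x'\in X'$ with $\|x'\|=x'(\re f)=1$. Since $|x'(f)|\le1$, we have $x'(f)=1$. Define
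$$Uz=\re(zf),\qquad Vx=2\,\EE\,\overline{\zeta_t}\,x'(S_tx).$$
Then $\|U\|=1$, and $x'(S_tUz)$ differs from $\re(z\zeta_t)$ by at most $\eta|z|$. As $2\,\EE\,\overline{\zeta_t}\re(z\zeta_t)=z+\overline z\,\EE\,\overline{\zeta_t}{}^2$, condition (i) gives $\|VU-I\|\le3\eta$. Hence $U$ and $(VU)^{-1}V$ are admissible in \eqref{eq:gamma}, and
\begin{equation}\label{eq:gammaV}
(1-3\eta)\gamma(X)\le\|V\|.
\end{equation}

To estimate $\|V\|$ we use the expansions
$$\cos^Ks=\sum_{\substack{1\le k\le K\\k\text{ odd}}}2a_k\cos ks,\qquad\cos^{K-1}s=b_0+\sum_{\substack{2\le k<K\\k\text{ even}}}2b_k\cos ks.$$
In each of them the coefficients are positive and add up to $1$. Since $a_1$ and $b_0$ are the mean values of $\cos^{K+1}$ and $\cos^{K-1}$, we have $b_0=(1+1/K)a_1$. Since $a_1$ is the largest of the $a_k$, we also have $a_1\ge1/(K+1)$.

Let $x\in X$ be a unit vector, choose $\varphi$ such that $|Vx|=e^{i\varphi}Vx$, and write $\zeta_te^{-i\varphi}=e^{is_t}$. Then $|Vx|=2\,\EE\cos(s_t)x'(S_tx)$. By (ii) we have $|\EE\cos(ks_t)x'(S_tx)|\le\eta$ for odd $k$ with $3\le k\le K$. Using (i) in the last step, we obtain
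$$a_1|Vx|\le\EE\cos^K(s_t)x'(S_tx)+\eta\le M\,\EE\cos^{K-1}(s_t)+\eta\le M(b_0+\eta)+\eta.$$
As $M\le2$, this gives $\|V\|\le M+2/K+3(K+1)\eta$. Now \eqref{eq:gammaV} and the bound $\gamma(X)\le2$ yield
$$\gamma(X)\le M+\frac2K+(3K+9)\eta<M+\frac4K,$$
which is a contradiction.
\end{proof}

We next record some elementary facts which will be used several times. Suppose that $\|T^n\|\le2$ for $n\ge n_0$, where $n_0\ge1$, and let $B_0=n_0\sup_{n\ge0}\|T^n\|$. For $\lambda\in\T$ put $r(\lambda)=\|R(\lambda,T)\|$, with $r(\lambda)=\infty$ if $\lambda\in\sigma(T)$. Unimodular spectral values of $T$ are approximate eigenvalues, and so
\begin{equation}\label{eq:inf}
r(\lambda)^{-1}=\inf\big\{\|Tf-\lambda f\|:f\in X_\CC,\;\|f\|=1\big\}.
\end{equation}
Summing geometric series shows that, for $\lambda\in\T$, $f\in X_\CC$, $n\ge0$ and $N\ge1$,
\begin{gather}
\|T^nf-\lambda^nf\|\le(B_0+2n)\|Tf-\lambda f\|,\label{eq:drift}\\
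\bigg\|\frac1N\sum_{j=n_0}^{n_0+N-1}\lambda^{-j}T^j\bigg\|\le\frac{4r(\lambda)}N.\label{eq:mean}
\end{gather}
Lemma~\ref{lem:geom} now allows us to compare the resolvent at a given frequency with the resolvent at its harmonics.

\begin{prp}\label{prp:harm}
Let $K\ge5$ be odd and suppose that $\|T^n\|\le\gamma(X)-4/K$ for $n\ge n_0$. Then for all $\lambda\in\T$ we have
$$r(\lambda)\le K^8\max\bigg\{B_0,\;\max_{\substack{2\le k<K\\k\text{ even}}}\frac1{|1-\lambda^k|},\;\max_{\substack{3\le k\le K\\k\text{ odd}}}r(\lambda^k)\bigg\}.$$
\end{prp}

\begin{proof}
Let $\Gamma\ge1$ denote the maximum on the right, which we may assume to be finite. With $\eta=(2K)^{-2}$, let $N=\lceil4\Gamma/\eta\rceil$ and let $\EE$ be the mean over $n_0\le n<n_0+N$. Put $S_n=T^n$ and $\zeta_n=\lambda^n$. Condition (i) of Lemma~\ref{lem:geom} holds because $|\EE\,\lambda^{kn}|\le2\Gamma/N$ for the relevant $k$, and condition (ii) holds by \eqref{eq:mean}. Since $n_0\le\Gamma$, the lemma and \eqref{eq:drift} show that every unit vector $f$ satisfies
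$$\eta<(3\Gamma+2N)\|Tf-\lambda f\|\le\frac{11\Gamma}\eta\|Tf-\lambda f\|.$$
By \eqref{eq:inf} we obtain $r(\lambda)\le176K^4\Gamma\le K^8\Gamma$.
\end{proof}

Inequalities of this kind can be iterated.

\begin{lem}\label{lem:iter}
Let $2\le\ell\le L$ be integers and let $\alpha,B\ge1$. Suppose that $g\colon[-\pi,\pi]\setminus\{0\}\to[0,\infty]$ satisfies $g(\theta)\le B$ for $|\theta|\ge\pi/L$ and
$$g(\theta)\le\ell^\alpha\max\Big\{B,\;|\theta|^{-1},\;\max_{\ell\le k\le L}g(k\theta)\Big\},\quad0<|\theta|<\pi/L.$$
Then $g(\theta)\le(\pi\ell)^\alpha B|\theta|^{-\alpha}$ for $0<|\theta|\le\pi$.
\end{lem}

\begin{proof}
The bound holds for $|\theta|\ge\pi/L$, and its right-hand side dominates both $\ell^\alpha B$ and $\ell^\alpha|\theta|^{-1}$. If it holds for $|\theta|\ge\tau$, then it holds for $|\theta|\ge\tau/\ell$, because $\ell^\alpha k^{-\alpha}\le1$ for $k\ge\ell$. The claim follows by induction.
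\end{proof}

To convert resolvent bounds into rates we use the following form of a theorem of Seifert.

\begin{thm}\label{thm:Sei}
Let $T$ be a power-bounded operator on a complex Banach space such that $\sigma(T)\cap\T\subset\{1\}$ and $\|R(e^{i\theta},T)\|\le B|\theta|^{-\alpha}$ for $0<|\theta|\le\pi$, where $\alpha\ge1$. If $0<\beta<1/\alpha$, then $\|T^n(I-T)\|\le Cn^{-\beta}$ for $n\ge1$, where $C$ depends only on $\alpha$, $\beta$, $B$ and an upper bound for $\sup_n\|T^n\|$.
\end{thm}

\begin{proof}
By \cite{Sei16} we have $\|T^n(I-T)\|=O((n^{-1}\log n)^{1/\alpha})$; if $1\notin\sigma(T)$ the decay is exponential. If the constant could not be chosen uniformly, the $\ell^\infty$-direct sum of a sequence of counterexamples would contradict this estimate.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:disc}
Let $0<\eps\le1$ and $\beta=1/(8\log(6/\eps))$. Suppose that $T\in\B(X)$ satisfies
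$$\limsup_{n\to\infty}\|T^n\|\le\gamma(X)-\eps,$$
and that $e^{i\theta}\in\rho(T)$ for $\eps/2\le|\theta|\le\pi$. Then $\sigma(T)\cap\T\subset\{1\}$ and
\begin{equation}\label{eq:rate}
\|T^n(I-T)\|=O(n^{-\beta}),\quad n\to\infty.
\end{equation}
In particular, the solutions of \eqref{eq:CP} have the following properties.
\begin{enumerate}
\item[\textup{(a)}] We have $x(n)\to z$ if and only if $\frac1n\sum_{k=0}^{n-1}x(k)\to z$. If $X$ is reflexive, then every solution converges.
\item[\textup{(b)}] If $\|\frac1n\sum_{k=0}^{n-1}x(k)-z\|=O(n^{-1})$, then $\|x(n)-z\|=O(n^{-\beta})$.
\end{enumerate}
The threshold $\gamma(X)$ cannot be raised: for every $M>\gamma(X)$ and every $\theta\in\RR$ there exists $T\in\B(X)$ with $\sup_n\|T^n\|\le M$ and $\sigma(T)\cap\T=\{e^{\pm i\theta}\}$.
\end{thm}

\begin{proof}
Let $K$ be the least odd integer greater than $4/\eps$, so that $5\le K\le6/\eps$, and choose $n_0$ such that $\|T^n\|\le\gamma(X)-4/K$ for $n\ge n_0$. Since $\pi/K>\eps/2$, there exists $B\ge B_0$ such that $r(e^{i\theta})\le B$ for $\pi/K\le|\theta|\le\pi$. If $0<|\theta|<\pi/K$ and $2\le k<K$, then $|1-e^{ik\theta}|\ge|\theta|$. By Proposition~\ref{prp:harm}, the function $g(\theta)=r(e^{i\theta})$ therefore satisfies the assumptions of Lemma~\ref{lem:iter} with $\ell=3$, $L=K$ and
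\begin{equation}\label{eq:alpha}
\alpha=\frac{8\log K}{\log3}<\frac1\beta.
\end{equation}
Hence $\sigma(T)\cap\T\subset\{1\}$, and \eqref{eq:rate} follows from Theorem~\ref{thm:Sei}. We note for later use that the implied constant depends only on $\eps$ and $B$.

If the means in (a) converge to $z$, then $Tz=z$ and $y=x_0-z$ lies in the closure of $\Ran(I-T)$. Thus $T^ny\to0$ by \eqref{eq:rate} and power-boundedness. The converse is clear, and the statement about reflexive spaces follows from the mean ergodic theorem. In the situation of (b) the sums $y_m=\sum_{k<m}T^ky$ are bounded and $(I-T)y_m=y-T^my\to y$. Hence $\|T^ny\|\le\|T^n(I-T)\|\sup_m\|y_m\|$.

Finally, given $M>\gamma(X)$, choose $U$ and $V$ as in \eqref{eq:gamma} with $\|U\|\|V\|\le M$, and let $T=Ue^{i\theta}V$. Then $T^n=Ue^{in\theta}V$ for $n\ge1$, and the non-zero spectrum of $T$ is $\{e^{\pm i\theta}\}$.
\end{proof}

\begin{rem}
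Suppose that $\limsup\|T^n\|<\gamma(X)$ and that $\sigma(T)\cap\T$ is merely finite. If this set contained a point $\lambda$ which is not a root of unity, then by Proposition~\ref{prp:harm} it would contain $\lambda^k$ for some $k\ge3$, and by repetition it would be infinite. Hence Theorem~\ref{thm:disc} applies to some power $T^d$, and $\|T^n(I-T^d)\|$ decays at least polynomially.
\end{rem}

\section{Systems on $L^p$-spaces}\label{sec:Lp}

We now compute the threshold for $L^p$-spaces and examine both ends of the admissible range of amplifications. In this section $L^p$-norms on the circle are taken with respect to normalised measure, and we put
$$c_p=\|\cos\|_p,\qquad\gamma_p=2c_pc_{p'},\qquad1\le p\le\infty.$$
Then $\gamma_1=\gamma_\infty=4/\pi$. By the equality case of H\"older's inequality, $\gamma_p>1$ whenever $p\ne2$. The value of $\gamma(\ell^p)$ is classical; see \cite{GLR73,Gru60}. We include a proof in the setting of Banach lattices, using the functional calculus and the notion of $p$-convexity from \cite[Section~1.d]{LT79}.

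\begin{prp}\label{prp:gamma}
Let $X$ be a Banach lattice such that $X$ is $p_1$-convex and $X'$ is $p_2$-convex, both with constant $1$. Then $\gamma(X)\ge2c_{p_1}c_{p_2}$. In particular, $\gamma(X)\ge\gamma_p$ for every $L^p$-space $X$, with equality for $X=\ell^p$.
\end{prp}

\begin{proof}
Let $U$ and $V$ be as in \eqref{eq:gamma}. Put $f_1=U1$, $f_2=Ui$, $g_1=\re V$ and $g_2=\im V$, and let $f=(f_1^2+f_2^2)^{1/2}\in X$ and $g=(g_1^2+g_2^2)^{1/2}\in X'$. Let $\varphi_k=2\pi k/N$ for $1\le k\le N$. The vectors $f_1\cos\varphi_k+f_2\sin\varphi_k$ have norm at most $\|U\|$, and the $p_1$-th power mean of their moduli is at least $(c_{p_1}-o(1))f$ as $N\to\infty$. Hence $c_{p_1}\|f\|\le\|U\|$, and likewise $c_{p_2}\|g\|\le\|V\|$. The first claim follows, because
$$2=g_1(f_1)+g_2(f_2)\le g(f)\le\|f\|\|g\|.$$
For an $L^p$-space we may take $p_1=p$ and $p_2=p'$. For the reverse inequality let $N\ge3$, give $\ell^p_N$ the normalised counting measure, and define
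\begin{equation}\label{eq:UV}
(U_Nz)_k=\re(ze^{-i\varphi_k}),\qquad V_Nx=\frac2N\sum_{k=1}^Nx_ke^{i\varphi_k}.
\end{equation}
Then $V_NU_N=I$, and $\|U_N\|\to c_p$ and $\|V_N\|\to2c_{p'}$ as $N\to\infty$. It remains to note that $\ell^p_N$ is isometric to a contractively complemented subspace of $\ell^p$.
\end{proof}

Thus Theorem~\ref{thm:disc} also gives non-trivial information on spaces of continuous functions, where $\gamma(X)\ge4/\pi$, and on every lattice which is $5$-convex with constant $1$, since $2c_5c_1>1$. On $\ell^p$ all control over the rate is lost as soon as the threshold is reached.

\begin{prp}\label{prp:slow}
Let $1\le p\le\infty$ and let $(\omega_n)$ be a positive null sequence. There exists $T\in\B(\ell^p)$ such that $\sup_n\|T^n\|\le\gamma_p$, $\sigma(T)\cap\T\subset\{1\}$ and $\|T^n(I-T)\|\ge\omega_n$ for all large $n$.
\end{prp}

\begin{proof}
Choose integers $n_1<n_2<\dots$ such that $\omega_n\le2^{-j-2}$ for $n\ge n_j$. Choose $a_j\in(0,1)$ with $a_j^{n_{j+1}}\ge1/2$, and put $\lambda_j=a_j\exp(i2^{-j})$. Let $T_j=U_N\lambda_jV_N$, where $N=N_j$ is so large that $a_j\|U_N\|\|V_N\|\le\gamma_p$, and let $T$ be the $\ell^p$-direct sum of the operators $T_j$. Then $\|T^n\|\le\gamma_p$ for all $n$.

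Let $D_j$ be the real $2\times2$ matrix of multiplication by $\lambda_j$. It is normal, with eigenvalues $\lambda_j$ and $\overline{\lambda_j}$, and
$$R(\lambda,T_j)=\lambda^{-1}\big(I+U_ND_jR(\lambda,D_j)V_N\big).$$
Since $|\lambda_j|<1$ and $\lambda_j\to1$, these operators are bounded uniformly in $j$ for each $\lambda\in\T\setminus\{1\}$. Hence $\sigma(T)\cap\T\subset\{1\}$. Finally, for $n_j\le n<n_{j+1}$,
$$\|T^n(I-T)\|\ge|\lambda_j|^n|1-\lambda_j|\ge\tfrac12\sin2^{-j}\ge\omega_n.\qedhere$$
\end{proof}

We turn to amplifications close to $1$. Here it pays to use a block of high harmonics, chosen so as to exploit the lack of smoothness of $|y|^p$ at the origin.

\begin{lem}\label{lem:trig}
Let $1\le p<2$. There exists $c>0$ such that for every sufficiently large integer $K$ there is a real trigonometric polynomial $h(s)=\sum_{K\le|k|\le2K}h_ke^{iks}$ with $\sum_k|h_k|\le1$ and
$$\|\sin+h\|_p\le(1-cK^{-p-1})c_p.$$
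\end{lem}

\begin{proof}
The function $J(y)=|y|^{p-1}\sgn y$ is odd and homogeneous but is not a polynomial, so its distributional Fourier transform does not vanish on $(1,2)$. Hence there is a real Schwartz function $H$ whose Fourier transform is supported in $\{1\le|\xi|\le2\}$ and which satisfies $\int_\RR HJ<0$. The derivative of $t\mapsto\int_\RR(|y+tH(y)|^p-|y|^p)\,\dd y$ at $t=0$ is $p\int_\RR HJ$. After replacing $H$ by a small positive multiple, we may therefore assume that
$$\Delta=\int_\RR\big(|y+H(y)|^p-|y|^p\big)\,\dd y<0.$$
Let $H_K(y)=\sum_{j\in\ZZ}H(y+2\pi jK)$ and $h(s)=K^{-1}H_K(Ks)$. Then $h_k=(2\pi K^2)^{-1}\widehat H(k/K)$, so $h$ has the required form and $\sum_k|h_k|=O(K^{-1})$. Moreover,
\begin{multline*}
K^{p+1}\int_{-\pi}^\pi\big(|\sin s+h(s)|^p-|\sin s|^p\big)\,\dd s\\
=\int_{-\pi K}^{\pi K}\big(|K\sin(y/K)+H_K(y)|^p-|K\sin(y/K)|^p\big)\,\dd y.
\end{multline*}
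For $|y|\le\pi K$ we have $|H_K(y)|\le C(1+|y|)^{-3}$, so the last integrand is bounded by a multiple of $(1+|y|)^{-2}$. The integral thus tends to $\Delta$ as $K\to\infty$, and the result follows.
\end{proof}

In the next result we give the complexification of $L^p$ its usual norm. Since the mean of $\|\re(e^{is}f)\|^p$ over $s$ equals $c_p^p\|f\|^p$, real operators again keep their norms, and \eqref{eq:inf}--\eqref{eq:mean} remain valid.

\begin{prp}\label{prp:near}
Let $X$ be an $L^p$-space with $1\le p<2$, let $c$ and $K$ be as in Lemma~\ref{lem:trig}, and put $\tau=cK^{-p-1}$. If $\|T^n\|\le1+\tau/2$ for $n\ge n_0$, then
$$r(\lambda)\le CK^{p+1}(\log K)\max\Big\{B_0,\;\max_{K\le k\le2K}r(\lambda^k)\Big\},\quad\lambda\in\T,$$
where $C$ depends only on $p$.
\end{prp}

\begin{proof}
Assume that the maximum $\Gamma$ on the right is finite. Let $N=\lceil8\Gamma\rceil$ and let $j$ be the least positive integer with $2^{-j}\le c_p\tau/4$, so that $j=O(\log K)$. Let $\EE$ denote expectation when $n$ is a sum of $j$ independent variables, each uniformly distributed on $\{n_0,\dots,n_0+N-1\}$. Then $n_0\le n\le10j\Gamma$. Put $Q_k=\EE\,\lambda^{-kn}T^n$. This is the $j$-th power of a mean of the form \eqref{eq:mean}, and $Q_{-k}$ is the conjugate of $Q_k$. Hence $\|Q_k\|\le2^{-j}$ for $K\le|k|\le2K$.

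Let $f=|f|e^{i\vartheta}$ be a complex unit vector and let $\delta=\|Tf-\lambda f\|$. By \eqref{eq:drift} we have $\|Q_1f-f\|\le21j\Gamma\delta$. Consider the real-valued functions
$$F(s)=|f|\,(\sin+h)(s+\vartheta)=\im(e^{is}f)+\sum_kh_ke^{iks}|f|e^{ik\vartheta}.$$
Writing $\lambda=e^{i\theta}$, we have
$$G(s):=\EE\,T^nF(s-n\theta)=\im(e^{is}Q_1f)+\sum_kh_ke^{iks}Q_k\big(|f|e^{ik\vartheta}\big).$$
We take norms in $L^p(\T;X)$. By Fubini's theorem, $F$ has norm $\|\sin+h\|_p$ and $s\mapsto\im(e^{is}f)$ has norm $c_p$. Therefore
$$c_p-21j\Gamma\delta-2^{-j}\le\|G\|\le(1+\tau/2)(1-\tau)c_p\le(1-\tau/2)c_p.$$
It follows that $21j\Gamma\delta\ge c_p\tau/4$, and \eqref{eq:inf} completes the proof.
\end{proof}

The following example shows that the power $p+1$ is the correct one. By \cite{LM99}, scalar differential operators of order greater than two do not generate contraction semigroups on $L^p$ for $p\ne2$, so we use a non-local generator.

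\begin{prp}\label{prp:example}
Let $1<p<2$. There exist $c>0$ and a contraction $T$ on $L^p(\RR)$ such that $\sigma(T)\cap\T\subset\{1\}$ and $\|T^n(I-T)\|\ge cn^{-1/(p+1)}$ for $n\ge1$.
\end{prp}

\begin{proof}
Let $m(y)=(1+|y|)^{-p}$ and $\kappa=\int_\RR m$, and define $Au=\kappa u''-m*u''$ for $u\in W^{2,p}(\RR)$. With $m''$ denoting the classical derivative away from the origin, we have
$$(m*u'')(x)=\int_\RR m''(x-y)\big(u(y)-u(x)\big)\,\dd y.$$
Hence $A$ is a bounded perturbation of $\kappa\,\dd^2/\dd x^2$. It generates a $C_0$-semigroup of convolutions with integrable kernels, and $C_c^\infty(\RR)$ is a core. The symbol of $A$ is $-\psi$, where
$$0<\psi(\xi)=\xi^2\int_\RR(1-\cos\xi y)m(y)\,\dd y\le C|\xi|^{p+1},\quad\xi\ne0.$$
Let $T$ be the operator with symbol $e^{-i\xi-\psi(\xi)}$, which is $e^A$ followed by a translation. Wiener's lemma gives $\sigma(T)\cap\T\subset\{1\}$. The norm of a Fourier multiplier is at least the supremum of its symbol, so taking $\xi=n^{-1/(p+1)}$ gives the lower bound.

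It remains to show that $A$ is dissipative. Let $J$ be as in the proof of Lemma~\ref{lem:trig}, let $\Phi$ be the convolution of $J$ with an even, non-negative, compactly supported mollifier, and put $w=\Phi'$. By approximation it suffices to show that $\int_\RR(Au)\Phi(u)\le0$ for real $u\in C_c^\infty(\RR)$. This is the inequality $E\le\kappa\int_\RR w(u)|u'|^2$, where
$$E=\iint_{u(x)>u(y)}m''(x-y)\big(u(x)-u(y)\big)\big(\Phi(u(x))-\Phi(u(y))\big)\,\dd x\,\dd y.$$
The product of the last two factors is the integral of $w(a)+w(b)$ over $u(y)<b<a<u(x)$. Hence
$$E=\iint_{b<a}\big(w(a)+w(b)\big)S(a,b)\,\dd a\,\dd b,$$
where $S(a,b)$ is the integral of $m''(x-y)$ over $\{u(x)>a,\;u(y)<b\}$.

Fix $b<a$. Call a bounded component $I$ of $\{b<u<a\}$ a \emph{crossing} if $u$ takes the value $a$ at one endpoint and the value $b$ at the other. If $u(x)>a$ and $u(y)<b$, then there is a crossing between $x$ and $y$ whose $a$-endpoint faces $x$. The pairs associated in this way with $I$ contribute at most
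$$\int_0^\infty\!\!\int_0^\infty m''(|I|+s+t)\,\dd s\,\dd t=m(|I|)$$
to $S(a,b)$. Since $\int_I|u'|\ge a-b$, the mean of $(a-b)/|u'|$ with respect to the normalised measure $|u'|\,\dd x$ on $I$ is at most $|I|$. As $m$ is convex and decreasing on $[0,\infty)$, Jensen's inequality and summation over the crossings give
$$S(a,b)\le\frac1{a-b}\int_{\{b<u<a,\;u'\ne0\}}m\bigg(\frac{a-b}{|u'|}\bigg)|u'|\,\dd x.$$
We insert this into the formula for $E$ and substitute $a=u+|u'|s$ and $b=u-|u'|t$. The result is
$$E\le\int_\RR|u'|^2\int_\RR w\big(u+|u'|s\big)\mu(s)\,\dd s\,\dd x,\qquad\mu(s)=\int_{|s|}^\infty\frac{m(t)}t\,\dd t.$$
Note that $\int_\RR\mu=\kappa$. Since $w$ is an average of translates of $(p-1)|y|^{p-2}$, the proof will be complete once we show that
$$\int_\RR|y+vs|^{p-2}\mu(s)\,\dd s\le\kappa|y|^{p-2},\quad y\ne0,\;v>0.$$

Equivalently, we must show that $\int_0^\infty g(s)\mu(ds)\,\dd s\ge0$ for every constant $d>0$, where $g(s)=2-|1+s|^{p-2}-|1-s|^{p-2}$. The function $g$ is negative on $(0,1)$ by convexity, and on $(1,\infty)$ it increases from $-\infty$ to $2$. Thus it changes sign exactly once, from negative to positive. The substitution $t=1/s$ gives
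$$\int_0^\infty g(s)s^{-p}\,\dd s=\frac1{p-1}\Big[2J(t)-J(t+1)-J(t-1)\Big]_{t=0}^\infty=0.$$
Finally, $s^p\mu(s)=\int_1^\infty(st)^pm(st)t^{-p-1}\,\dd t$ is bounded and increasing in $s>0$, because $s^pm(s)$ is. These three facts imply the required inequality.
\end{proof}

The results of this section combine as follows.

\begin{thm}\label{thm:Lp}
Let $1\le p\le\infty$ with $p\ne2$, and let $q=\min\{p,p'\}$. Let $X$ be a real $L^p$-space and suppose that $T\in\B(X)$ satisfies $\sigma(T)\cap\T\subset\{1\}$.
\begin{enumerate}
\item[\textup{(a)}] If $\limsup\|T^n\|<\gamma_p$, then $\|T^n(I-T)\|=O(n^{-\beta})$ for some $\beta>0$.
\item[\textup{(b)}] For every $\beta\in(0,1/(1+q))$ there exists $M>1$, depending only on $p$ and $\beta$, such that $\limsup\|T^n\|\le M$ implies $\|T^n(I-T)\|=O(n^{-\beta})$.
\end{enumerate}
Neither constant can be improved. On $\ell^p$ the bound $\sup_n\|T^n\|\le\gamma_p$ allows arbitrarily slow decay, and on a suitable $L^p$-space there is a contraction $T$ with $\sigma(T)\cap\T\subset\{1\}$ and $\|T^n(I-T)\|\ge cn^{-1/(1+q)}$ for some $c>0$.
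\end{thm}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:disc} and Proposition~\ref{prp:gamma}. In (b) we may assume that $p<2$ by passing to the adjoint; the dual of an $L^\infty$-space is an $L^1$-space by Kakutani's theorem. Choose $\alpha$ with $p+1<\alpha<1/\beta$, and then $K$ so large that the factor $CK^{p+1}\log K$ in Proposition~\ref{prp:near} is at most $K^\alpha$. Let $M=1+\tau/4$. Then Lemma~\ref{lem:iter} applies with $\ell=K$ and $L=2K$, and Theorem~\ref{thm:Sei} gives the rate.

The first optimality statement is Proposition~\ref{prp:slow}. For $1<p<\infty$ the second follows from Proposition~\ref{prp:example} and duality. For $p=1,\infty$ take $T=(I+S)/2$, where $S$ is the shift on $\ell^p(\ZZ)$. This is the introductory example of \cite{PS18}. Its spectrum is the circle $|\lambda-1/2|=1/2$, on which $|\lambda^n(1-\lambda)|$ attains values of order $n^{-1/2}$.
\end{proof}

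\begin{rem}
The best exponent really does depend on the amplification. For $s>2$ consider the operator $T$ on $L^1(\RR)$ with symbol $e^{-i\xi-|\xi|^s}$. By scaling, $\|T^n\|$ is independent of $n\ge1$. It tends to $1$ as $s\to2$, because $e^{-|\xi|^s}\to e^{-\xi^2}$ in $H^1(\RR)$. On the other hand $\|T^n(I-T)\|\ge cn^{-1/s}$, so by Theorem~\ref{thm:Lp}(b) the operator $T$ is not similar to a contraction on any $L^1$-space. We do not know the best exponent for amplifications strictly between $1$ and $\gamma_p$, nor whether it tends to zero at the threshold.
\end{rem}

\section{The continuous-time system}\label{sec:cont}

Let $A$ generate a $C_0$-semigroup $(T(t))_{t\ge0}$ on $X$, so that $x(t)=T(t)x_0$ solves $\dot x(t)=Ax(t)$ in the mild sense. On the imaginary axis the harmonics of a non-zero frequency never return to the origin. For bounded generators this removes the need for any spectral assumption.

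For unbounded generators we use the following special case of a theorem of Mart\'{\i}nez \cite{Mar11}; see also \cite{CS16}. Suppose that the semigroup is bounded, that $\sigma(A)\cap i\RR\subset\{0\}$, and that $\|R(is,A)\|$ is bounded for $|s|\ge1$ and is $O(|s|^{-\alpha})$ as $s\to0$, where $\alpha\ge1$. Then
\begin{equation}\label{eq:Mar}
\|T(t)AR(1,A)^2\|=O\big((t^{-1}\log t)^{1/\alpha}\big),\quad t\to\infty.
\end{equation}

\begin{thm}\label{thm:cont}
Let $0<\eps\le1$ and $\beta=1/(8\log(6/\eps))$, and suppose that
$$\limsup_{t\to\infty}\|T(t)\|\le\gamma(X)-\eps.$$
\begin{enumerate}
\item[\textup{(a)}] If $\sigma(A)\cap i\RR$ is bounded, then it is contained in $\{0\}$. If in addition $\|R(is,A)\|$ is bounded for large $|s|$, then $\|T(t)AR(1,A)^2\|=O(t^{-\beta})$ as $t\to\infty$.
\item[\textup{(b)}] If $A$ is bounded, then $\|AT(t)\|=O(t^{-\beta})$ as $t\to\infty$.
\item[\textup{(c)}] If $A$ is bounded and $\|T(t)\|\le\gamma(X)-\eps$ for all $t\ge0$, then
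$$\|AT(t)\|\le\frac{C\|A\|}{(1+t\|A\|)^\beta},\quad t\ge0,$$
where $C$ depends only on $\eps$.
\end{enumerate}
The threshold cannot be raised: for every $M>\gamma(X)$ there exists $A\in\B(X)$ such that $\sup_{t\ge0}\|e^{tA}\|\le M$ and $\dot x=Ax$ has a non-constant periodic solution.
\end{thm}

\begin{proof}
Let $K$ and $\alpha$ be as in the proof of Theorem~\ref{thm:disc}, let $\eta=(2K)^{-2}$, and put $M_0=\sup_{t\ge0}\|T(t)\|$.

For (a) we may rescale time so that $is\in\rho(A)$ for $|s|\ge\pi/K$. Choose $t_0\ge1$ such that $\|T(t)\|\le\gamma(X)-4/K$ for $t\ge t_0$. Put $g(s)=\|R(is,A)\|$, with $g(s)=\infty$ if $is\in\sigma(A)$. Fix $s\ne0$ and suppose that
$$\Gamma=\max\Big\{M_0t_0,\;|s|^{-1},\;\max_{3\le k\le K}g(ks)\Big\}$$
is finite. Let $\EE$ be the mean over $[t_0,t_0+N]$, where $N=4\Gamma/\eta$. Integration gives $|\EE\,e^{ikst}|\le\Gamma/N$ for $k\ge2$ and $\|\EE\,e^{-ikst}T(t)\|\le4\Gamma/N$ for $3\le k\le K$. Moreover, for $f$ in the domain of the complexified generator,
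$$\|T(t)f-e^{ist}f\|\le(\Gamma+2N)\|Af-isf\|,\quad t_0\le t\le t_0+N.$$
Imaginary spectral values of $A$ are approximate eigenvalues, so Lemma~\ref{lem:geom}, with $S_t=T(t)$ and $\zeta_t=e^{ist}$, gives $g(s)\le(\Gamma+2N)/\eta\le K^8\Gamma$. By Lemma~\ref{lem:iter} we obtain $g(s)\le C|s|^{-\alpha}$ for $0<|s|\le\pi$. Now (a) follows from \eqref{eq:alpha} and \eqref{eq:Mar}.

For (b) and (c) let $A\ne0$ be bounded and put $h=\eps/(8M_0\|A\|)$. Then $\|T(t)-I\|\le\eps/8$ for $0\le t\le h$. A Neumann series shows that $\|R(e^{i\theta},T(h))\|\le6/\eps$ for $\eps/2\le|\theta|\le\pi$, so Theorem~\ref{thm:disc} applies to $T(h)$. We have $T(h)-I=hAG$, where $G=h^{-1}\int_0^hT(t)\,\dd t$ is invertible with $\|G^{-1}\|\le2$. Hence
\begin{equation}\label{eq:sample}
\|AT(t)\|\le\frac{2M_0}h\big\|T(h)^n(I-T(h))\big\|,\quad n=\lfloor t/h\rfloor,
\end{equation}
which proves (b). In the situation of (c) we have $1\le M_0\le2$, and in the proof of Theorem~\ref{thm:disc} we may take $n_0=1$ and $B=6/\eps$. The constants then depend only on $\eps$.

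Finally, let $U$ and $V$ be as in \eqref{eq:gamma} with $\|U\|\|V\|<M$. For $\kappa>0$ put $A=UiV-\kappa(I-UV)$. Then $t\mapsto Ue^{it}$ is a periodic solution, and
\begin{equation}\label{eq:rot}
e^{tA}=e^{-\kappa t}I+(1-e^{-\kappa t})Ue^{it}V+e^{-\kappa t}U(e^{it}-1)V.
\end{equation}
Thus $\|e^{tA}\|\le(1+\kappa^{-1})\|U\|\|V\|$, which is at most $M$ for large $\kappa$.
\end{proof}

\begin{rem}
Parts (b) and (c) cover chains $\dot x_k=A_{0,k}x_k+A_{1,k}x_{k-1}$ with arbitrary uniformly bounded real $m\times m$ matrices, such as platoons of non-identical vehicles, provided the amplification is below the threshold. If it is measured in the supremum norm over all coordinates, the threshold is $4/\pi$. The choice of norm matters: with the Euclidean norm on $\RR^m$, $m\ge2$, we have $\gamma(\ell^p(\RR^m))=1$.
\end{rem}

\section{An example in discrete and continuous time}\label{sec:ex}

We end with the rendezvous system \eqref{eq:agents} on $X=\ell^\infty(\ZZ)$ and its counterpart $\dot x_k=\sum_ja_{kj}(x_j-x_k)$, where $\sup_k\sum_j|a_{kj}|<\infty$. Both leave the constant sequence $\one$ fixed. Consequently $\|T^n\|\le1+2\nu$ holds precisely when agents starting in $[0,1]$ are always in $[-\nu,1+\nu]$ at time $n$. The presence of this fixed vector raises the threshold from $4/\pi$ to
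$$\Lambda=\frac1{2\pi}\int_{-\pi}^\pi|1+2\cos s|\,\dd s=\frac13+\frac{2\sqrt3}\pi,$$
which corresponds to the overshoot $\nu=\sqrt3/\pi-1/3$.

\begin{thm}\label{thm:rendezvous}
Let $X=\ell^\infty(\ZZ)$ and $1\le M<\Lambda$. There exist $\beta,\theta_0>0$, depending only on $M$, with the following properties.
\begin{enumerate}
\item[\textup{(a)}] Suppose that $T\in\B(X)$ satisfies $T\one=\one$ and $\limsup\|T^n\|\le M$, and that $e^{i\theta}\in\rho(T)$ for $\theta_0\le|\theta|\le\pi$. Then $\sigma(T)\cap\T=\{1\}$ and $\|T^n(I-T)\|=O(n^{-\beta})$, and the solutions have properties \textup{(a)} and \textup{(b)} of Theorem~\ref{thm:disc}.
\item[\textup{(b)}] If $A\in\B(X)$ satisfies $A\one=0$ and $\limsup\|e^{tA}\|\le M$, then $\|Ae^{tA}\|=O(t^{-\beta})$.
\end{enumerate}
The constant $\Lambda$ is optimal. There are systems \eqref{eq:agents} with $\sup_n\|T^n\|\le\Lambda$ and $\sigma(T)\cap\T=\{1\}$ for which $\|T^n(I-T)\|$ decays arbitrarily slowly. In continuous time every bound greater than $\Lambda$ allows a non-constant periodic solution.
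\end{thm}

\begin{proof}
Let $M_1=(M+\Lambda)/2$, and let $b_0+2\sum_{k=1}^Kb_k\cos ks$ be the Fej\'er mean of degree $K$ of the function $\sgn(1+2\cos s)$. Then $|b_k|\le1$ and $b_0,b_1>0$, and $b_0+2b_1\to\Lambda$ as $K\to\infty$. Fix $K\ge2$ such that $\eps=b_0+2b_1-M_1$ is positive, and let $\theta_0=\pi/K$. By the maximum principle, the harmonic polynomial
$$\Phi(z)=b_0+2\re\sum_{k=1}^Kb_kz^k$$
satisfies $|\Phi|\le1$ on the closed unit disc.

Let $T$ be as in (a) and choose $n_0$ such that $\|T^n\|\le M_1$ for $n\ge n_0$. Fix $\lambda\in\T$ and suppose that $\Gamma=\max\{B_0,r(\lambda^2),\dots,r(\lambda^K)\}$ is finite. Let $N=\lceil16K\Gamma/\eps\rceil$, let $\EE$ be the mean over $n_0\le n<n_0+N$, and put $Q_k=\EE\,\lambda^{-kn}T^n$. Let $f$ be a complex sequence of supremum norm $1$ and let $\delta=\|Tf-\lambda f\|$. For $\zeta\in\T$ the vector
$$\EE\,T^n\Phi(\zeta\lambda^{-n}f)=b_0\one+2\re\sum_{k=1}^Kb_k\zeta^kQ_k(f^k)$$
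has norm at most $M_1$. By \eqref{eq:drift} and \eqref{eq:mean} it differs from $b_0\one+2b_1\re(\zeta f)$ by at most $10N\delta+8K\Gamma/N$. The supremum over $\zeta$ of the norm of the latter vector is $b_0+2b_1$. Hence $\eps\le10N\delta+\eps/2$, and \eqref{eq:inf} gives
$$r(\lambda)\le20N/\eps\le2^\alpha\Gamma$$
for some $\alpha\ge1$ depending only on $M$. Lemma~\ref{lem:iter}, with $\ell=2$ and $L=K$, and Theorem~\ref{thm:Sei} now give the decay estimate for any $\beta\in(0,1/\alpha)$. The statements about solutions follow from it as in Theorem~\ref{thm:disc}. For (b), apply (a) to $e^{hA}$ with $h>0$ small and use \eqref{eq:sample}.

For optimality, let $P_N$ be the operator on $\ell^\infty_N$ which replaces each entry by the mean of all entries, and recall \eqref{eq:UV}. Then $P_NU_N=0$ and $V_NP_N=0$. For $z=ae^{i\theta}$ with $0\le a\le1$, the operator $W_N(z)=P_N+U_NzV_N$ fixes $\one$, satisfies $W_N(z)^n=W_N(z^n)$ for $n\ge1$, and has matrix entries
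$$N^{-1}\big(1+2a\cos(\varphi_l-\varphi_k+\theta)\big).$$
Thus $\|W_N(z)\|$ converges as $N\to\infty$, uniformly in $z$, to the mean of $|1+2a\cos s|$. This mean is an even convex function of $a$ which equals $1$ at $a=0$ and $\Lambda$ at $a=1$. It is therefore non-decreasing on $[0,1]$ and less than $\Lambda$ for $a<1$. With $\lambda_j$ as in Proposition~\ref{prp:slow}, we can consequently choose $N_j$ so large that all powers of $W_{N_j}(\lambda_j)$ have norm at most $\Lambda$. The direct sum of these operators has the required properties by the proof of that proposition, the only change being the additional term $((\lambda-1)^{-1}-\lambda^{-1})P_N$ in the resolvent.

In continuous time we take a direct sum of copies of
$$A=U_NiV_N-\kappa(I-P_N-U_NV_N).$$
Then $A\one=0$, and \eqref{eq:rot} holds with $Ue^{it}V$ replaced by $W_N(e^{it})$. Hence $\|e^{tA}\|\le\sup_{z\in\T}\|W_N(z)\|+2/\kappa$. For large $N$ and $\kappa$ this is below any given number greater than $\Lambda$, and $t\mapsto U_Ne^{it}$ is a non-constant periodic solution.
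\end{proof}

\end{document}
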